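# OVERSHOOTING IN STABLE QUASI-CONTROLLABLE SYSTEMS. A SHORT PROOF OF THE A PRIORI BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Kozyakin, Kuznetsov and Pokrovskii bounds the overshooting measure of a Lyapunov stable quasi-controllable $\mathcal O$-family by the reciprocal of its quasi-controllability measure. A short self-contained proof is given for all such families, in discrete and continuous time and for any norm in $\mathbb R^N$. The bound is read off from one chain of inclusions between convex hulls of reachable sets. No growing trajectory and no auxiliary norm is constructed.

## 1. INTRODUCTION

The state of a stable control system may move far from the equilibrium during a transient, and fast feedback can make such peaks large [1]. Bounds valid on the whole time axis are therefore needed. Kozyakin, Kuznetsov and Pokrovskii [2, Theorem 3.2] gave one for an axiomatic class of systems, the $\mathcal O$-families. If such a family is Lyapunov stable and has no nonzero proper invariant subspace, then its trajectories from the unit ball stay in the ball of radius $1/\mathrm{qcm}$, where $\mathrm{qcm}$ is the quasi-controllability measure.

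The theorem is stated in [2] without proof. For finite sets of matrices in discrete time it is proved in [3, Theorem 2.3] and [4, Theorem 4]. There an excessive peak is reproduced infinitely often, which gives an exponentially growing trajectory and a contradiction. The shortest route that I know from the literature also concerns sets of matrices. One constructs the Rota–Strang norm [5], which does not increase along trajectories, and compares it with the given norm as in Kozyakin [6, Section 4.2] or Guglielmi, Laglia and Protasov [7, Lemma 3].

The proof below needs neither construction. Let $K(x)$ be the absolute convex hull of the states reachable from a unit vector $x$, and let $0<q<\mathrm{qcm}$. If $y$ is one of these states, then $K(x)$ turns out to contain its own multiple $q\|y\|K(x)$. For a stable family $K(x)$ is bounded, so $q\|y\|\le1$. No outside result on these systems is used. In particular, the positivity of $\mathrm{qcm}$ is proved too.

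## 2. QUASI-CONTROLLABLE $\mathcal O$-FAMILIES

The numbered definitions in this paper are those of [2]. Time runs over $\mathcal T=[0,\infty)$ or $\mathcal T=\{0,1,2,\dots\}$. Fix a norm $\|\cdot\|$ in $\mathbb R^N$ and write $\mathbf S(\rho)=\{u:\|u\|\le\rho\}$. For a nonempty collection $\mathcal X$ of functions $f:\mathcal T\to\mathbb R^N$, called trajectories, put
$$
\mathcal X(u,t,s)=\{f(t):\ f\in\mathcal X,\ f(s)=u\},\qquad s\le t.
$$

**Definition 2.1.** The collection $\mathcal X$ is an *$\mathcal O$-family* if the following hold for all states and times.

- *Sewing.* If $t_1\le t_2\le t_3$ and $f,g\in\mathcal X$ agree at $t_2$, then some trajectory equals $f$ between $t_1$ and $t_2$ and equals $g$ between $t_2$ and $t_3$.
- *Homogeneity.* $\mathcal X(\lambda u,t,0)=\lambda\mathcal X(u,t,0)$ for real $\lambda$.
- *Time invariance.* $\mathcal X(u,t,s)=\mathcal X(u,t-s,0)$.
- *Concavity.* $\mathcal X(\lambda u+(1-\lambda)v,t,0)\subseteq\lambda\mathcal X(u,t,0)+(1-\lambda)\mathcal X(v,t,0)$ for $0\le\lambda\le1$.
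- *Local boundedness.* For some continuous function $\rho$, one has $\mathcal X(u,t,0)\subseteq\mathbf S(\rho(t))$ whenever $\|u\|=1$.
- *Continuity.* For each $t$, the set $\mathcal X(u,t,0)$ depends continuously on $u$ in the Hausdorff distance.

A typical example is the set of solutions of $x(t+1)\in\{Ax(t):A\in\mathcal A\}$, where $\mathcal A$ is a nonempty bounded set of matrices.

In an $\mathcal O$-family a trajectory starts at every point $x$. Indeed, if some trajectory starts at $w$, then
$$
\emptyset\ne\mathcal X(w,0,0)\subseteq\tfrac12\mathcal X(x,0,0)+\tfrac12\mathcal X(2w-x,0,0),
$$
so $\mathcal X(x,0,0)$ is nonempty.

### 2.1. Hulls of reachable sets

Write $\operatorname{absco}W$ for the convex hull of $W\cup(-W)$. For an $\mathcal O$-family $\mathcal X$ put
$$
R_s(x)=\bigcup_{t\in\mathcal T,\ t\le s}\mathcal X(x,t,0),\qquad
R(x)=\bigcup_{s\in\mathcal T}R_s(x),\qquad
K(x)=\operatorname{absco}R(x).
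$$
Then $x\in K(x)$, and $K(\lambda x)=\lambda K(x)$ by homogeneity.

**Lemma 2.2.** *For any $\mathcal O$-family, $y\in K(x)$ implies $K(y)\subseteq K(x)$.*

*Proof.* Let $C=\{y:R(y)\subseteq K(x)\}$. If $y\in\mathcal X(x,t,0)$, then time invariance and sewing give
$$
\mathcal X(y,\tau,0)=\mathcal X(y,t+\tau,t)\subseteq\mathcal X(x,t+\tau,0)\qquad(\tau\in\mathcal T).
$$
Hence $R(x)\subseteq C$. Since $K(x)$ is symmetric and convex, so is $C$, by homogeneity and concavity. Thus $K(x)\subseteq C$. For $y\in K(x)$ this means $R(y)\subseteq K(x)$, and taking the hull gives the claim. ∎

### 2.2. Quasi-controllability and its measure

**Definition 2.3.** A subspace $E$ is *invariant* if $R(x)\subseteq E$ for all $x\in E$. An $\mathcal O$-family is *quasi-controllable* if its only invariant subspaces are $\{0\}$ and $\mathbb R^N$.

**Definition 2.4.** Let $\mathcal S$ consist of those $s\in\mathcal T$ for which $\mathcal T\cap[0,s]$ has at least $N$ elements. The *quasi-controllability measure* is $\mathrm{qcm}(\mathcal X)=\sup_{s\in\mathcal S}\mathrm{qcm}_s(\mathcal X)$, where
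$$
\mathrm{qcm}_s(\mathcal X)=\inf_{\|x\|=1}\ \sup\{\rho\ge0:\ \mathbf S(\rho)\subseteq\operatorname{absco}R_s(x)\}.
$$

If $0<q<\mathrm{qcm}(\mathcal X)$, this definition gives $\mathbf S(q)\subseteq K(y)$ for every unit vector $y$. By homogeneity,
$$
\mathbf S(q\|y\|)\subseteq K(y)\qquad\text{for all }y\in\mathbb R^N. \tag{1}
$$

The next lemma, a part of [2, Lemma 2.8], serves only to show that such numbers $q$ exist. As in [3, Theorem 1.4], it is proved by perturbing a basis and using compactness.

**Lemma 2.5.** *A quasi-controllable $\mathcal O$-family has $\mathrm{qcm}(\mathcal X)>0$.*

*Proof.* For $x\ne0$ the nonzero subspace $\operatorname{span}R(x)=\bigcup_{\lambda>0}K(\lambda x)$ is invariant by Lemma 2.2. So $R(x)$ contains a basis of $\mathbb R^N$.

For an integer $n\ge N$, let $U_n$ be the set of those $x$ for which $R_n(x)$ contains the columns of an invertible matrix $Y$ with $|Y^{-1}|<n$. Here $|\cdot|$ is the operator norm from $\|\cdot\|$ to the $\ell^1$-norm. The sets $U_n$ increase and cover the unit sphere. They are open, by the continuity of $\mathcal X$ and of matrix inversion. Hence a single $U_n$ contains the sphere.

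For $x\in U_n$, each $u\in\mathbf S(1/n)$ equals $Y\theta$ with $\sum|\theta_i|\le1$, and so lies in $\operatorname{absco}R_n(x)$. Therefore $\mathrm{qcm}(\mathcal X)\ge\mathrm{qcm}_n(\mathcal X)\ge1/n$. ∎

## 3. OVERSHOOTING

The idea is to apply (1) at a state $y$ reached from $x$, and to use just one point of the ball: the one in the direction of $x$ itself.

### 3.1. The a priori bound

**Definition 3.1.** An $\mathcal O$-family is *Lyapunov stable at $x$* if $R(x)$ is bounded. It is *Lyapunov stable* if there is $\mu>0$ with $R(x)\subseteq\mathbf S(\mu\|x\|)$ for all $x$. The infimum of these $\mu$ is the *overshooting measure* $\mathrm{ovm}(\mathcal X)$.

**Theorem 3.2** (Kozyakin, Kuznetsov and Pokrovskii [2]). *Every Lyapunov stable quasi-controllable $\mathcal O$-family $\mathcal X$ satisfies*
$$
\mathrm{ovm}(\mathcal X)\le(\mathrm{qcm}(\mathcal X))^{-1}.
$$

*Proof.* Take $0<q<\mathrm{qcm}(\mathcal X)$, as Lemma 2.5 permits. Let $\|x\|=1$ and $y\in R(x)$. By (1), the point $q\|y\|x$ lies in $K(y)$. Applying Lemma 2.2 twice gives
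$$
q\|y\|\,K(x)=K(q\|y\|x)\subseteq K(y)\subseteq K(x). \tag{2}
$$
The number $r=\sup\{\|z\|:z\in K(x)\}$ is finite by stability, and $r\ge1$ because $x\in K(x)$. By (2), $q\|y\|r\le r$, so $\|y\|\le1/q$. Homogeneity now gives $\mathrm{ovm}(\mathcal X)\le1/q$. Let $q$ increase to $\mathrm{qcm}(\mathcal X)$. ∎

Local boundedness was not used. Continuity and the finiteness of the dimension entered only through Lemma 2.5.

### 3.2. Oscillatory systems

The bound is attained for every value $k\ge1$ of the overshooting measure.

**Example 3.3.** In the Euclidean plane let $\mathcal X$ be the $\mathcal O$-family of solutions of
$$
\dot x_1=-kx_2,\qquad \dot x_2=x_1/k.
$$
A solution starting at $x\ne0$ traverses, in time $2\pi$, the ellipse with semi-axes $kb$ and $b$, where $b^2=x_1^2/k^2+x_2^2$. So $\mathcal X$ is Lyapunov stable and has no invariant line. As $x$ runs over the unit circle, $b$ fills the interval $[1/k,1]$. Hence $\mathrm{ovm}(\mathcal X)=k$ and $\mathrm{qcm}(\mathcal X)=1/k$.

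### 3.3. Relation to earlier proofs

The proofs in [3, 4] expand a vector as an absolutely convex combination of reachable states and select a term that grows. They then iterate this selection and control the lengths of the resulting matrix products. In (2) the whole hull is carried along, so selection, iteration and the accounting of time all disappear. The longer argument does yield an additional conclusion, exponential instability when the bound fails, which Theorem 3.2 does not require.

The route through [5] and [7, Lemma 3] has four steps:

1. Show that $v(x)=\sup\{\|y\|:y\in R(x)\}$ is a norm that does not increase along trajectories.
2. Choose a minimizer of $v$ on the unit sphere and rescale $v$ by the minimum.
3. Prove a two-sided comparison between $v$ and $\|\cdot\|$.
4. Transfer the monotonicity of $v$ back to $\|\cdot\|$.

Lemma 2.2 is the counterpart of the first step, and comparing the two ends of (2) replaces the other three. That route is already short, so the saving over it is smaller than the saving over [3, 4].

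The comparison of norms is itself a consequence of the first inclusion in (2), which holds for every $y$ and every unit vector $x$. If $v$ is any norm that does not increase along trajectories, its supremum over $K(u)$ is $v(u)$. The inclusion therefore gives $q\|y\|v(x)\le v(y)$.

Two ideas used above come from earlier work. Invariant convex hulls of orbits, as in Lemma 2.2, are a classical tool for sets of matrices; see Brayton and Tong [8] and Protasov [9]. Using quasi-controllability to return to the initial state of a peak is the idea of [3, Lemma 2.6]. The contribution of this note is to combine them in the inclusion (2), which gives the theorem directly for all stable quasi-controllable $\mathcal O$-families.
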